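# Distributed Channel Selection Below the Lai–Robbins Bound: Exact Regret of the Multi-User Restless Bandit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $U$ secondary users who share $K$ restless two-state channels of unknown availability and quality, without a control channel. Modi, Mary and Moy bounded the regret against the $U$ best channels by $O(\log n)$, for a policy tuned to the unknown parameters. We determine the leading term of the best possible regret and attain it without tuning. If some distributed rule beats the static allocation, the optimal regret is negative and linear. Otherwise, when the set of best channels is unique, it is $(C+o(1))\log n$ for a constant $C$ that we characterize. This constant is strictly below the Lai–Robbins constant of memoryless channels whenever the $U$-th best channel has memory, and it can be smaller by a factor exceeding $U$. When $K<2U$, one policy even has bounded regret on an open set of instances where the static allocation cannot be beaten, while keeping the optimal logarithmic constant elsewhere.**

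***Index Terms*—Cognitive Radio, Opportunistic Spectrum Access, Restless Bandits, Regret Lower Bounds, Whittle Index.**

## I. Introduction

### A. Bandit Theory and Opportunistic Spectrum Access

In opportunistic spectrum access, secondary users transmit on licensed channels while the primary users are silent. Each user senses one channel per slot, and users who select the same channel collide. The channel statistics are unknown, so the users face a multi-user multi-armed bandit (MAB) problem. It is called *restless* because a channel evolves whether or not it is sensed.

Modi, Mary and Moy [1] describe each channel by a Markov availability process and a random quality. They measure regret against permanent use of the $U$ channels of largest mean reward. Their main result [1, Theorem 4] bounds this regret by $X_3\log n+X_4$. The exploration coefficients must be chosen according to the unknown reward gaps and spectral gaps. The constant $X_3$ involves hitting times and a collision term bounded by $\binom{2U-1}{U}$. No lower bound is given.

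A natural target is the optimal constant for memoryless channels. We show that this target is too modest. Logarithmic regret is the price of rejecting alternative instances with error probability about $1/n$. On restless channels, many alternatives allow a linear gain over the static allocation, and they need not be rejected with such confidence. Memory also makes exploration cheaper, since a user can leave its channel when that channel is likely to be busy.

### B. Related Work

For independent rewards, the optimal logarithmic constant is due to Lai and Robbins [2]. It was extended to multiple plays and rested Markov arms in [3], and to general reward families in [4]. Anandkumar et al. [5] obtained logarithmic regret for distributed users. Boursier and Perchet [6] used collisions to carry messages. Proutiere and Wang [7] then attained the centralized constant of [3] with a distributed policy for Bernoulli rewards.

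For restless arms, logarithmic regret against the best fixed arms was proved by Tekin and Liu [8] and by Liu, Liu and Zhao [9], given bounds on the system parameters. Without such bounds, [9] comes arbitrarily close to logarithmic order. Gafni and Cohen improved the parameter dependence [10] and treated user-dependent channels [11]. Hira et al. [12] study this benchmark with unobserved states. None of [8]–[12] identifies the optimal constant for the present model.

It is known that a dynamic rule can beat the best fixed arm, so that this regret can be negative [13], [14]. Ortner et al. [13] obtain $\tilde O(\sqrt n)$ regret against the best dynamic rule for one user. Barak et al. [15] obtain logarithmic regret against the myopic rule under gap and span assumptions. To our knowledge, the effect of these dynamic gains on the instances where *no* gain exists has not been determined.

Our constant is a variational quantity of the kind introduced by Graves and Lai [16]. Our policy follows the estimate, test and commit pattern of Lattimore and Szepesvári [17] and of Dong and Ma [18]. Those results concern a single learner who is compared with the best available decision. Here observations are private, there are infinitely many sensing strategies, and the benchmark can be beaten. We also borrow the initialization of [7], collision signalling [6], the index of Liu and Zhao [19], and the spacing of samples to weaken dependence [20].

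### C. Contributions

- We prove a lower bound for all consistent distributed policies (Theorem 1) and match it with one policy that knows only $K$ (Theorem 3).
- We bound the optimal constant explicitly, below the constant of [3], [7]. The bound is exact for a family of instances in which the suboptimal channels are memoryless. In it, a Whittle index replaces the mean of the $U$-th best channel (Theorem 2).
- For $K<2U$, we obtain bounded regret on an explicit open set of instances. On this set even an informed central controller cannot beat the benchmark (Theorem 4).

These results are asymptotic, and we make no claim of computational efficiency. The policies use the feedback of [1], including its collision indicator, but they also cause collisions on purpose.

### D. Paper Structure

Section II gives the model. Section III states the lower bound and evaluates its constant. Section IV presents the policies and their regret. Section V works out an example, and Section VI concludes. Proofs are in the appendices.

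## II. Model and Problem Formulation

### A. System Model

Let $1\le U<K$. The state $S_i(t)\in\{0,1\}$ of channel $i$ equals $1$ when the channel is free. It is a stationary Markov chain with
$$p_i(x)=\mathbb P(S_i(t+1)=1\mid S_i(t)=x)\in(0,1).$$
Its stationary law is $\pi_i(\cdot)$, and we write $\pi_i=\pi_i(1)$. The channel is *memoryless* if $p_i(0)=p_i(1)$, and it *has memory* otherwise.

The qualities $R_i(t)$ are i.i.d. with an arbitrary law $F_i$ on $[0,1]$ and mean $G_i$. All state and quality processes are independent. The mean reward is $\mu_i=\pi_iG_i$. An *instance* is $\theta=(\theta_i)_{i\le K}$, where $\theta_i=(p_i(0),p_i(1),F_i)$. Quality laws carry the weak topology. Primed quantities refer to an instance $\theta'$.

A user who selects channel $i$ observes $S_i(t)$, $S_i(t)R_i(t)$, and whether another user selected $i$. It earns $S_i(t)R_i(t)$ if it is alone, and zero otherwise. In a *distributed policy*, each action depends only on that user's past observations and on a random seed independent of the channels. Our lower bound allows a shared seed, user identities and knowledge of $U$. Our policies need only $K$, private randomness and a common starting slot.

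Let $Y(t)$ be the total reward in slot $t$, and let $\mu^*$ be the sum of the $U$ largest means. A set of $U$ channels attaining $\mu^*$ is *optimal*. An instance is *regular* if its optimal set is unique. As in [1], the regret is
$$\Phi_\theta(n)=n\mu^*-\mathbb E_\theta\sum_{t=1}^nY(t).\tag{1}$$
A policy is *consistent* if, for every $\theta$ and $a>0$, $\Phi_\theta(n)\le n^a$ for all large $n$. The users *sit on* a set of $U$ channels if each stays on a different channel of that set.

### B. Bandit Theoretical Quantities

A *strategy* $\sigma$ is a deterministic distributed policy with a finite horizon $H(\sigma)$ whose decisions ignore the quality values. There are finitely many strategies of each horizon. The *cost* $c_\theta(\sigma)$ is its regret at time $H(\sigma)$. Its *information* $I(\sigma,\theta')$ is the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})$ between the laws of all users' observations, qualities included. Define
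$$g(\theta)=\sup_\sigma\frac{-c_\theta(\sigma)}{H(\sigma)}\ge0,\qquad \Theta_0=\{\theta:g(\theta)=0\}.\tag{2}$$
Thus $g$ is the best gain per slot over the static allocation when $\theta$ is known. The set $\Theta_0$ is closed, because each cost is continuous in $\theta$.

Two numbers describe the memory of a channel. Let
$$b_i(x)=\sup_{d\ge1}\mathbb P(S_i(t+d)=1\mid S_i(t)=x),$$
and set
$$\ell_i=G_i\min_xp_i(x),\qquad W_i=\frac{G_i\,b_i(0)}{1-b_i(1)+b_i(0)}.\tag{3}$$
With $\lambda_i=p_i(1)-p_i(0)$, the $d$-step probability is $\pi_i+\lambda_i^d(x-\pi_i)$. Hence
$$(b_i(0),b_i(1))=\begin{cases}(\pi_i,\ p_i(1)),&\lambda_i\ge0,\\ (p_i(0),\ \pi_i+\lambda_i^2(1-\pi_i)),&\lambda_i<0.\end{cases}$$
In the second case $b_i(0)-b_i(1)=|\lambda_i|p_i(1)$. So $b_i(0)\ne b_i(1)$ whenever the channel has memory.

We have $\ell_i\le\mu_i\le W_i<1$. The first two inequalities are strict if the channel has memory and $G_i>0$. The number $W_i$ is the average-reward Whittle index of [19] at the stationary belief. We prove all the properties of it that we use.

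**Lemma 1 (When the static allocation can be beaten).** *Let $A$ be a set of $U$ channels.*

*(a) If $\min_{i\in A}\ell_i\ge\max_{k\notin A}W_k$, then $A$ is optimal and $\theta\in\Theta_0$. Moreover, if $N_k$ is the expected number of slots in which $\sigma$ senses channel $k$, then*
$$c_\theta(\sigma)\ge\sum_{k\notin A}\Big(\min_{i\in A}\ell_i-W_k\Big)N_k.\tag{4}$$
*This bound also holds for centralized rules.*

*(b) If $\theta\in\Theta_0$ and $A$ is optimal, then $\ell_i\ge\mu_k$ and $\mu_i\ge W_k$ for all $i\in A$ and $k\notin A$.*

*Proof:* See Appendix A. ■

An instance is *separated* if the hypothesis of (a) holds strictly for some $A$. Separated instances are regular and form an open subset of $\Theta_0$.

## III. Regret Limits of the Restless Markovian MAB Problem

Let $\theta\in\Theta_0$ be regular. Label the channels so that $\mu_1\ge\dots\ge\mu_K$, and put $A=\{1,\dots,U\}$. The relevant alternatives are
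$$\Lambda(\theta)=\Big\{\theta'\in\Theta_0:\ \theta'_i=\theta_i\text{ for }i\in A,\ \ \max_{k\notin A}\mu'_k\ge\mu_U\Big\}.\tag{5}$$
The restriction $\theta'\in\Theta_0$ is what distinguishes this set from the classical one.

Let $C(\theta)$ be the supremum of the numbers $z>0$ for which some probability measure $\rho$ on $\Lambda(\theta)$ satisfies
$$c_\theta(\sigma)\ge z\int I(\sigma,\theta')\,\rho(d\theta')\quad\text{for every strategy }\sigma.\tag{6}$$
Set $C(\theta)=0$ if there is no such $z$.

**Theorem 1 (Lower bound).** *Every distributed policy satisfies $\Phi_\theta(n)\ge-g(\theta)n$ for all $\theta$ and $n$. If the policy is consistent and $\theta\in\Theta_0$ is regular, then*
$$\liminf_{n\to\infty}\frac{\Phi_\theta(n)}{\log n}\ge C(\theta).$$

*Proof:* See Appendix B. ■

We now evaluate $C(\theta)$. Write $\mathrm{kl}$ for the Bernoulli divergence. For $k\notin A$ and $\mu_k<y<1$, let
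$$J_k(y)=\inf\big\{\mathrm{kl}(\pi_k,\pi')+\pi_k\mathrm{KL}(F_k,F'):\ \pi'\in(0,1),\ \pi'\,\mathrm{mean}(F')\ge y\big\}.$$
This is positive by Pinsker's inequality. It is finite, as one sees by mixing $F_k$ with a point mass at $1$. The Lai–Robbins constant of memoryless channels with the same one-slot laws is
$$C_{\rm iid}(\theta)=\sum_{k\notin A}\frac{\mu_U-\mu_k}{J_k(\mu_U)}.\tag{7}$$
For unit quality, $J_k(y)=\mathrm{kl}(\mu_k,y)$, and (7) is the constant of [3], [7].

Call a nonempty set $D\subseteq A$ *detachable* if $\ell_i\ge\mu_{i'}$ for all $i\in A\setminus D$ and $i'\in D$. The set $A$ itself is detachable. By Lemma 1(b), an alternative in $\Lambda(\theta)$ can displace only a detachable set. With $D$ ranging over detachable sets, put
$$r=\min_D|D|,\qquad w=\min_D\max_{i\in D}W_i,\qquad \ell_*=\min_{i\in A}\ell_i,\qquad \kappa_k=\frac{\ell_*-\mu_k}{J_k(w)}.$$
Then $\mu_k\le\ell_*\le\mu_U\le w<1$ for $k\notin A$. Finally, let
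$$\bar C(\theta)=\min\Big\{\sum_{k\notin A}\kappa_kx_k:\ x\ge0,\ \sum_{k\in E}x_k\ge1\text{ for all }E\subseteq A^c\text{ with }|E|=r\Big\}.\tag{8}$$

**Theorem 2 (Value of the constant).** *Let $\theta\in\Theta_0$ be regular.*

*(a) We have*
$$C(\theta)\le\bar C(\theta)\le\frac1r\sum_{k\notin A}\kappa_k\le\frac{C_{\rm iid}(\theta)}r.$$
*The last inequality is strict if channel $U$ has memory. If $r>K-U$, then $C(\theta)=0$.*

*(b) Suppose that the channels outside $A$ are memoryless. Suppose also that some $D\subseteq A$ with $|D|=r$ satisfies $W_{i'}\le w\le\ell_i$ for all $i'\in D$ and all $i\in A\setminus D$; this holds whenever $r=U$. Then $C(\theta)=\bar C(\theta)$.*

*(c) If $\theta$ is separated and $K\ge2U$, then $C(\theta)>0$.*

*Proof:* See Appendix C. ■

If all channels are memoryless, part (b) gives $C=C_{\rm iid}$. For a single user whose suboptimal channels are memoryless, it gives
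$$C(\theta)=\sum_{k\ge2}\frac{\ell_1-\mu_k}{J_k(W_1)}.\tag{9}$$

## IV. Distributed Multi-User Learning and Access Policy

The policy uses five components. All ties are broken by a fixed common rule.

*1) Initialization.* The users first run the procedure of [7, Section 2.1]. It requires $U<K$ and uses only collision indicators. It ends at a common time of finite mean, after which the users know $U$ and hold distinct ranks $1,\dots,U$. They always sit on a set in rank order.

*2) Rounding.* To round a quality $R$ at level $M$, a user replaces it by $\lfloor MR+\zeta\rfloor/M$, where $\zeta$ is a fresh uniform variable on $[0,1)$. This preserves the mean.

*3) Signalling.* Suppose the users sit on a set. To send a symbol from $\{1,\dots,L\}$, a user visits the receiver's channel in the corresponding slot of a reserved window of $L$ slots. This is pulse-position modulation. A symbol lowers the total reward by at most $2$, whatever $L$ is. Message lengths will always be known in advance.

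*4) Estimation.* In $\mathrm{Estimate}(T)$, user 1 senses each channel for $T$ consecutive slots, while every other user stays on the channel given by its rank. User 1 rounds the qualities at level $T$ and sends the record to everyone with $L=2$. This takes $O(T\log(T+1))$ slots. All users then form the same estimate. It consists of the empirical transition frequencies, with one added to each transition count, and the empirical quality laws (a point mass at $0$ if there is no sample).

*5) Tests.* A *design* $\mathfrak d$ consists of a list of strategies $\sigma_1,\dots,\sigma_q$, a rounding level $M$ and an integer $a\ge1$. Its *size* is $\max\{\sum_hH(\sigma_h),M,a\}$, and its cost is $c_\theta(\mathfrak d)=\sum_hc_\theta(\sigma_h)$. Let $P^{\mathfrak d}_\theta$ be the law of all users' rounded observations when the strategies run on independent stationary copies of the channels. This law has a finite alphabet.

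For any set $A$ of $U$ channels, define the closed set
$$\mathcal N(A)=\Big\{\theta'\in\Theta_0:\max_{k\notin A}\mu'_k\ge\min_{i\in A}\mu'_i\Big\}.$$
Write $\mathrm{TV}$ for total variation distance. A design is *$(\theta,A,\delta)$-admissible* if
$$\mathrm{KL}(Q,P^{\mathfrak d}_{\theta'})\ge a\quad\text{whenever }\theta'\in\mathcal N(A)\text{ and }\mathrm{TV}(Q,P^{\mathfrak d}_\theta)\le\delta.\tag{10}$$

**Lemma 2 (Efficient tests exist).** *Let $\theta\in\Theta_0$ be regular with optimal set $A$, and let $z>C(\theta)$. For some $\delta>0$, there is a $(\theta,A,\delta)$-admissible design with $c_\theta(\mathfrak d)<za$.*

*Proof:* See Appendix D. ■

The policy runs in epochs $j=1,2,\dots$. Put
$$s_j=\big\lceil(\log(j+1))^{1/3}\big\rceil,\qquad n_j=\big\lceil e^{j^4}\big\rceil.$$
In epoch $j$, an estimate $\hat\theta$ *shows a gain* if $-c_{\hat\theta}(\sigma)/H(\sigma)>1/s_j$ for some strategy of horizon at most $s_j$.

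---

**Algorithm 1** Epoch $j$ of the distributed policy

1. **Pilot.** Compute $\hat\theta=\mathrm{Estimate}(j^2)$ and an optimal set $\hat A$ of $\hat\theta$.
2. **Test.** Skip this step if $\hat\theta$ shows a gain, or if no design of size at most $s_j$ is $(\hat\theta,\hat A,1/s_j)$-admissible. Otherwise:
   - Choose such a design that minimizes $c_{\hat\theta}(\mathfrak d)/a$.
   - Run its list $N=\lceil4j^3/a\rceil$ times, sitting on $\hat A$ for $j$ slots before each strategy.
   - Sitting on $\hat A$, exchange the rounded observations of these runs with $L=j+1$.
   - Let $\hat Q$ be the empirical law of the $N$ records. *Certify* $\hat A$ if $\mathrm{TV}(\hat Q,P^{\mathfrak d}_{\hat\theta})\le1/s_j$.
3. **Plan.** If epochs $\lceil\sqrt j\,\rceil,\dots,j$ all certified the same set, plan to sit on it. Otherwise compute the fallback estimate $\tilde\theta=\mathrm{Estimate}(j^7)$, and proceed as follows.
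   - If $\tilde\theta$ shows a gain, plan to repeat the strategy of horizon at most $s_j$ that maximizes $-c_{\tilde\theta}(\sigma)/H(\sigma)$.
   - If it does not, plan to sit on an optimal set of $\tilde\theta$.
4. **Access.** Follow the plan for $n_j$ slots.

---

The choices above depend only on the exchanged records, so all users agree on them.

**Theorem 3 (Regret of the distributed policy).** *Algorithm 1 is consistent. For every instance $\theta$,*
$$\Phi_\theta(n)=-g(\theta)\,n+o(n).$$
*For every regular $\theta\in\Theta_0$,*
$$\Phi_\theta(n)=\big(C(\theta)+o(1)\big)\log n.$$

*Proof:* See Appendix E. ■

When $r>K-U$, the constant vanishes, and we can go further. Let $\mathcal B$ be the set of separated instances with $r>K-U$. For any instance and any set $A$ of $U$ channels, define
$$\gamma_A(\theta)=\min_{\substack{D\subseteq A\\1\le|D|\le K-U}}\ \max_{\substack{i\in A\setminus D,\ i'\in D\\x\in\{0,1\}}}\ \tfrac12\pi_i(x)\big(\mu_{i'}-G_ip_i(x)\big),\tag{11}$$
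where an empty maximum is $0$. This continuous function depends only on the channels in $A$.

A separated instance with optimal set $A$ lies in $\mathcal B$ exactly when $\gamma_A(\theta)>0$, so $\mathcal B$ is open. It is nonempty when $K<2U$. For example, it contains every separated instance whose $U$ best channels are identical and have memory.

Fix $\varepsilon\in(0,1)$. Put $e_j=j^{-1/5}$ and $\delta_j=6K\exp(-2j^{3/5})$. Choose $j_\varepsilon>K$ with
$$\sum_{j\ge j_\varepsilon}(1+Kj)\delta_j\le\varepsilon.\tag{12}$$
Let $\xi(\theta)=(p_i(0),p_i(1),G_i)_{i\le K}$.

---

**Algorithm 2** Locking step, inserted after Step 1 in epochs $j\ge j_\varepsilon$

1. Check that the pilot record contains, for each channel, $j$ transitions out of each state and $j$ quality values. If not, go on to the test. Otherwise estimate each coordinate of $\xi$ from its first $j$ samples, obtaining $\hat\xi$.
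2. Look for a set $A$ such that every $\theta'$ with $\|\xi(\theta')-\hat\xi\|_\infty\le3e_j$ lies in $\mathcal B$, has optimal set $A$, and satisfies $\gamma_A(\theta')\ge1/j$. If there is none, go on to the test. Otherwise *lock*, that is, sit on $A$.
3. Every $j^2$ slots, each user estimates the three coordinates of its own channel from all slots since the lock began. It raises an alarm if one of them differs from $\hat\xi$ by more than $2e_j$.
4. Each ordered pair of users owns one of the next $U^2$ slots. A user with an alarm visits each other user in the corresponding slot. After a window containing an alarm, all users go on to the test. Otherwise the lock continues.

---

**Theorem 4 (Bounded regret).** *With Algorithm 2 inserted, the policy is consistent and satisfies:*

*(a) $\sup_n\Phi_\theta(n)<\infty$ for every $\theta\in\mathcal B$;*

*(b) $\Phi_\theta(n)=(C(\theta)+o(1))\log n$ for every regular $\theta\in\Theta_0$;*

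*(c) $\limsup_n\Phi_\theta(n)/n\le-(1-\varepsilon)g(\theta)<0$ for every $\theta\notin\Theta_0$.*

*Proof:* See Appendix F. ■

Together with Theorems 1 and 2(c), this gives an exact threshold. A consistent policy can have bounded regret at some separated instance if and only if $K<2U$.

Theorem 4 concerns the expectation (1). Outside $\Theta_0$, its policy may lock forever on a wrong set, with probability at most $\varepsilon$. The gain on the other sample paths pays for this event. Algorithm 1 alone has no such event, and Appendix E shows that it earns the gain $g(\theta)$ almost surely.

## V. Numerical Analysis

The following values come from the formulas above; they are not simulations. Take $K=10$ and unit quality. The $U$ good channels have $p(0)=1/2$ and $p(1)=7/8$, so that $\ell=0.5$, $\mu=0.8$ and $W=32/37$. The other channels are memoryless with mean $0.4$. The instance is separated, $r=U$, and
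$$\kappa_k=\frac{0.1}{\mathrm{kl}(0.4,32/37)}\approx0.171,\qquad\frac{\mu_U-\mu_k}{J_k(\mu_U)}=\frac{0.4}{\mathrm{kl}(0.4,0.8)}\approx1.047.$$

### A. Single user case

Formula (9) gives $C\approx1.54$, against $C_{\rm iid}\approx9.43$. An exploratory slot costs $0.1$ instead of $0.4$. The sampled channel also has to be distinguished only from mean $32/37$, instead of mean $0.8$.

### B. Multiple users case

For $U\le5$, Theorem 2(b) gives $C=(10-U)\kappa_k/U$. For $U\ge6$, Theorem 4 applies.

| $U$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $C_{\rm iid}$ | 9.43 | 8.38 | 7.33 | 6.28 | 5.24 | 4.19 |
| $C$ | 1.54 | 0.68 | 0.40 | 0.26 | 0.17 | 0 (bounded regret) |

TABLE I. Memoryless and optimal regret constants.

## VI. Conclusion

We have replaced the logarithmic upper bound of [1] by matching upper and lower bounds, attained without knowledge of the channels or of the number of users. Channel memory lowers the optimal regret below the Lai–Robbins value, even where it gives no advantage to informed users. When the users outnumber half of the channels, the regret can be bounded.

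Outside the cases evaluated in Theorem 2, the exact constant remains variational. We also do not claim that $\mathcal B$ contains every instance of $\Theta_0$ that admits bounded regret. Efficient policies with the same constants, and useful finite-time bounds, remain open.

## APPENDIX A
## PROOF OF LEMMA 1

The *pooled history* consists of the seed and all users' past observations. Let $\omega_i(t)$ be the probability that $S_i(t)=1$ given the pooled history before $t$. The channels are independent and the actions are functions of this history. Hence $\omega_i(t)=\pi_i+\lambda_i^d(x-\pi_i)$ if channel $i$ was last seen $d$ slots earlier in state $x$, and $\omega_i(t)=\pi_i$ if it was never seen. In both cases $G_i\omega_i(t)\ge\ell_i$.

*(a)* The set $A$ is optimal because $\ell_i\le\mu_i\le W_i$ for every channel.

Let $x_1,\dots,x_m$ be the successive states observed on channel $k$, and let $N_k^1$ be the expected number of ones among them. The sum of $\omega_k(t)$ over these observations is at most
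$$\pi_k+\sum_{v<m}b_k(x_v)\le\sum_{v\le m}b_k(x_v)\qquad(m\ge1).$$
Taking expectations gives $N_k^1\le b_k(1)N_k^1+b_k(0)(N_k-N_k^1)$. Thus $G_kN_k^1\le W_kN_k$.

Ignoring collisions can only increase the reward, so
$$c_\theta(\sigma)\ge\mathbb E\sum_t\ \sum_{i\in A\text{ not sensed at }t}G_i\omega_i(t)-\sum_{k\notin A}G_kN_k^1.$$
In each slot, the number of unsensed channels in $A$ is at least the number of sensed channels outside $A$. This proves (4), and hence $\theta\in\Theta_0$. The argument applies to any rule based on the pooled history.

*(b)* Let $\sigma(i,x,k)$ be the following two-slot strategy. The users sit on the optimal set $A$, except that the user on $i$ moves to $k$ in slot 2 if it saw state $x$ in slot 1. Then
$$c_\theta(\sigma(i,x,k))=\pi_i(x)\big(G_ip_i(x)-\mu_k\big).\tag{13}$$
Since all costs are nonnegative, $\ell_i\ge\mu_k$.

Next fix $d_0,d_1\ge1$. Let the user assigned to $i$ sense $k$ in slot 1, and sense it again $d_x$ slots after each observation of state $x$ on $k$. In all other slots it uses $i$. Its schedule is independent of channel $i$, so the cost is $\mu_iN_k-G_kN_k^1\ge0$.

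The observed states of $k$ form an ergodic two-state chain. As the horizon grows, $N_k^1/N_k$ tends to its stationary probability of state 1. Choosing $d_0,d_1$ to approach the suprema $b_k(0),b_k(1)$ gives $\mu_i\ge W_k$. ■

## APPENDIX B
## PROOF OF THEOREM 1

*Step 1: A policy is a mixture of strategies.* Let $\mathrm{KL}_n(\theta')$ be the divergence between the laws of the pooled history up to $n$ under $\theta$ and $\theta'$. By the chain rule, with $0\cdot\infty=0$,
$$\mathrm{KL}_n(\theta')=\mathbb E_\theta\sum_{t\le n}\ \sum_{i\text{ sensed at }t}\Big[\mathrm{kl}(\omega_i(t),\omega_i'(t))+S_i(t)\,\mathrm{KL}(F_i,F_i')\Big].\tag{14}$$
In (1), each $R_i(t)$ may be replaced by $G_i$, since it is independent of the states and of the actions at time $t$. Both (1) and (14) are therefore expectations under $\theta$ of functions of the states and actions.

Fixing the seed and the whole array of qualities turns the policy into a strategy of horizon $n$, and leaves the law of the states unchanged. So there is a random strategy $\boldsymbol\sigma$ with
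$$\Phi_\theta(n)=\mathbb E\,c_\theta(\boldsymbol\sigma),\qquad \mathrm{KL}_n(\theta')=\mathbb E\,I(\boldsymbol\sigma,\theta')\quad\text{for all }\theta'.\tag{15}$$
In particular, $\Phi_\theta(n)\ge-g(\theta)n$.

*Step 2: Conditional regret is bounded below on $\Theta_0$.* For $\theta\in\Theta_0$ there is a constant $B$ such that, for every distributed policy, all $t<t'$ and every pooled history $\mathcal H_t$ up to $t$,
$$\mathbb E_\theta\Big[\sum_{u=t+1}^{t'}(\mu^*-Y(u))\,\Big|\,\mathcal H_t\Big]\ge-B.\tag{16}$$

To see this, let $\beta>0$ be the smallest entry of the transition matrix of the joint state. Each transition can be generated by first tossing an independent coin. With probability $\beta$, the new joint state is drawn from the stationary law. Otherwise it is drawn from a residual kernel.

Condition on the first such refresh after $t$ and on everything before it. From the refresh on, the channels are stationary and the users follow a distributed policy. Its expected regret is nonnegative by Step 1. The earlier slots contribute at least $-U/\beta$ in expectation. This proves (16).

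*Step 3: Change of measure.* Let $\theta,\theta'\in\Theta_0$ and $\Delta=\mu^*(\theta')-\mu^*(\theta)>0$. We claim that a consistent policy satisfies
$$\liminf_n\mathrm{KL}_n(\theta')/\log n\ge1.\tag{17}$$

Take $B$ valid for both instances and an integer $H\ge2B/\Delta$. Form $m=\lfloor n/H\rfloor$ consecutive blocks of $H$ slots. Let $v_b$ be the total variation distance between the two conditional laws of the observations in block $b$, given the preceding pooled history. These laws are defined for every history, through the last observed state of each channel. Call the block *informative* if $v_b>\Delta/(4U)$.

A block's reward lies in $[0,UH]$ and is a function of its observations. By (16) for $\theta$, the conditional expected regret of block $b$ under $\theta'$ is at least
$$H\Delta-B-UHv_b\ \ge\ \frac{H\Delta}4-UH\,\mathbf 1\{b\text{ is informative}\}.$$

Let $V$ be the number of informative blocks, and let $L_n=\lceil\log^2n\rceil$. Let $\tau$ be the index of the $L_n$-th informative block, or $m$ if there is none. Sum the last bound up to the stopping time $\tau$, and apply (16) for $\theta'$ to the remaining slots:
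$$\Phi_{\theta'}(n)\ge\frac{H\Delta}4\,\mathbb E_{\theta'}\tau-UHL_n-B.$$
Consistency now gives $\mathbb P_{\theta'}(V<L_n)\le\mathbb E_{\theta'}\tau/m\le n^{-1+o(1)}$.

Pinsker's inequality and the chain rule give $\mathbb E_\theta V\le8U^2\,\mathrm{KL}_n(\theta')/\Delta^2$. For (17) it suffices to consider those $n$ with $\mathrm{KL}_n(\theta')\le\log n$. Along them, $\mathbb P_\theta(V<L_n)\to1$. By data processing,
$$\mathrm{KL}_n(\theta')\ge\mathbb P_\theta(V<L_n)\log\frac1{\mathbb P_{\theta'}(V<L_n)}-\log2\ge(1-o(1))\log n.$$

*Step 4: Ties.* We show that (17) holds for every $\theta'\in\Lambda(\theta)$. Step 3 covers the case $\max_{k\notin A}\mu'_k>\mu_U$. Suppose instead that this maximum equals $\mu_U$ and is attained at $k$.

Then $A$ is optimal for $\theta'$. Lemma 1(b) gives $\ell_i\ge\mu_U$ for $i\in A$, and $W'_{k'}\le\mu_U$ for $k'\notin A$. In particular, channels $U$ and $k$ are memoryless under $\theta'$, and $W_U=\mu_U$.

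Let $\theta^\eta$ be obtained from $\theta'$ by raising both transition probabilities of channel $k$ from $\pi'_k$ to $\pi'_k+\eta$, for small $\eta>0$. Lemma 1(a), applied to $(A\setminus\{U\})\cup\{k\}$, shows that $\theta^\eta\in\Theta_0$. Also $\mu^*(\theta^\eta)>\mu^*(\theta)$, so (17) holds for $\theta^\eta$. Let $N_k$ be the expected number of observations of $k$ up to time $n$ under $\theta$. By (14),
$$\mathrm{KL}_n(\theta^\eta)\le\mathrm{KL}_n(\theta')+O(\eta)N_k.$$
It remains to prove $N_k=O(\mathrm{KL}_n(\theta')+1)$, since we can then let $\eta\downarrow0$.

Under $\theta$, each observation of $k$ takes each state with conditional probability at least some $p_{\min}>0$. If $F'_k\ne F_k$, the quality term in (14) gives the required bound.

If $F'_k=F_k$, then $\pi'_k=\mu_U/G_k>\pi_k$. Lemma 1(b) for $\theta$ gives $W_k/G_k\le\pi'_k$. The number $y=W_k/G_k\in(0,1)$ satisfies $y=(1-y)b_k(0)+yb_k(1)$. Either $b_k(0)\ne b_k(1)$, or both equal $\pi_k$. In each case $b_k(x)<\pi'_k$ for some $x$.

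In expectation, at least $p_{\min}N_k-1$ observations of $k$ have $x$ as the previous observed state. Each contributes at least $\mathrm{kl}(b_k(x),\pi'_k)>0$ to (14). This again gives the required bound.

*Step 5: Conclusion.* If $z$ and $\rho$ satisfy (6), then (15) gives $\Phi_\theta(n)\ge z\int\mathrm{KL}_n\,d\rho$. By (17) and Fatou's lemma, $\liminf_n\Phi_\theta(n)/\log n\ge z$. Take the supremum over $z$. If $C(\theta)=0$, Step 1 suffices. ■

## APPENDIX C
## PROOF OF THEOREM 2

*(a)* Let $\theta'\in\Lambda(\theta)$. It has an optimal set $A'\ne A$. Put $D=A\setminus A'$ and $E=A'\setminus A$. The two instances agree on $A$, so Lemma 1(b) for $\theta'$ shows that $D$ is detachable. It also gives $\mu'_k\ge\max_{i\in D}W_i\ge w$ for all $k\in E$. Since $|E|=|D|\ge r$, at least $r$ channels outside $A$ have $\mu'_k\ge w$. If $r>K-U$, it follows that $\Lambda(\theta)$ is empty and $C=\bar C=0$.

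Otherwise choose $i\in A$ and a state $x_*$ with $G_ip_i(x_*)=\ell_*$. Let $\sigma_k=\sigma(i,x_*,k)$. By (13) and (14), for $\theta'\in\Lambda(\theta)$,
$$c_\theta(\sigma_k)=\pi_i(x_*)(\ell_*-\mu_k),\qquad I(\sigma_k,\theta')\ge\pi_i(x_*)J_k(w)\,\mathbf 1\{\mu'_k\ge w\}.$$
Given a feasible point $(x_k)$ of (8), put $\eta_k=x_k/(\pi_i(x_*)J_k(w))$. Then
$$\sum_k\eta_kI(\sigma_k,\cdot)\ge1\ \text{ on }\Lambda(\theta),\qquad \sum_k\eta_kc_\theta(\sigma_k)=\sum_k\kappa_kx_k.$$
Summing (6) with these weights gives $C\le\bar C$.

The point $x_k=1/r$ is feasible, which gives the second inequality. The third follows from $\ell_*\le\mu_U\le w$. It is strict if channel $U$ has memory, because then $\ell_*<\mu_U$.

*(b)* We may assume $\bar C>0$. Fix $\eta>0$. For each $k\notin A$, choose a memoryless replacement channel with mean at least $w$ and one-slot divergence at most $(1+\eta)J_k(w)$. For $E\subseteq A^c$ with $|E|=r$, let $\theta^E$ be obtained by replacing the channels of $E$.

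Under $\theta^E$, every channel in $(A\setminus D)\cup E$ has $\ell\ge w$, and every other channel has $W\le w$. By Lemma 1(a), $\theta^E\in\Lambda(\theta)$. Lemma 1(a) also applies to $\theta$, since $W_k=\mu_k\le\ell_*$ for $k\notin A$. Thus (14) and (4) give
$$I(\sigma,\theta^E)\le(1+\eta)\sum_{k\in E}J_k(w)N_k,\qquad c_\theta(\sigma)\ge\sum_{k\notin A}\kappa_kJ_k(w)N_k.$$

By linear programming duality, there are $y_E\ge0$ with $\sum_Ey_E=\bar C$ and $\sum_{E\ni k}y_E\le\kappa_k$. Let $\rho$ give mass $y_E/\bar C$ to $\theta^E$. Then (6) holds with $z=\bar C/(1+\eta)$. Let $\eta\downarrow0$.

*(c)* Replace $U$ channels outside $A$ by memoryless channels with mean at least $\max_{i\le K}W_i$ and with $\mathrm{KL}(F_k,F'_k)<\infty$. By Lemma 1(a), the resulting instance $\theta'$ lies in $\Lambda(\theta)$.

By (14), $I(\sigma,\theta')$ is at most a constant times $\sum_{k\notin A}N_k$. By (4) and separation, $c_\theta(\sigma)$ is at least a positive constant times the same sum. So (6) holds for some $z>0$, with $\rho$ concentrated at $\theta'$. ■

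## APPENDIX D
## PROOF OF LEMMA 2

*Step 1: Continuity and rounding.* Let $d(\theta,\theta')$ be the largest of the numbers $|p_i(x)-p_i'(x)|$ and the Wasserstein-1 distances between $F_i$ and $F'_i$. This metric induces our topology. Fix any $\theta$. Uniformly over designs of size at most $s$ and over $\theta'$ near $\theta$,
$$\mathrm{TV}(P^{\mathfrak d}_\theta,P^{\mathfrak d}_{\theta'})+|c_\theta(\mathfrak d)-c_{\theta'}(\mathfrak d)|=O\big(s^2d(\theta,\theta')\big).\tag{18}$$
Indeed, the state paths can be coupled to differ with probability $O(sd)$. Two qualities $R,R'$ rounded with the same uniform variable differ with probability at most $M\,\mathbb E|R-R'|$, and there are at most $Us$ such entries. Finally, the total reward is at most $Us$, and $G_i$ and $\mu^*$ change by $O(d)$. The same bound holds for a single strategy of horizon at most $s$.

Let $I^M(\sigma,\theta')$ be the information of the observations rounded at level $M$, where $M$ is a power of two. The alphabet is finite, so $\min\{I^M(\sigma,\cdot),M\}$ is continuous.

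Rounding at level $2M$ and then at level $M$ has the same law as rounding at level $M$. By data processing, $I^M$ is therefore nondecreasing in $M$ and at most $I$. The rounded observations converge to the exact ones, and divergence is weakly lower semicontinuous. Hence $\min\{I^M,M\}\uparrow I$.

*Step 2: Reduction to a compact set.* Choose $z'$ with $C(\theta)<z'<z$. Let $\sigma_0$ be a strategy in which user 1 senses every channel in two consecutive slots. Choose a rational $\eta_0>0$ with $z'+\eta_0c_\theta(\sigma_0)<z$. For all $i$, $x$ and $M$,
$$I^M(\sigma_0,\theta')\ge\pi_i(x)\,\mathrm{kl}(p_i(x),p_i'(x)).$$
So there is $\beta\in(0,1/2)$ such that $\eta_0I^M(\sigma_0,\theta')\ge2$ whenever some $p'_i(x)$ lies outside $[\beta,1-\beta]$. Let $\mathcal Z$ be the set of $\theta'\in\mathcal N(A)$ with all $p'_i(x)$ in this interval. It is compact.

*Step 3: Separation.* Every probability measure $\rho$ on $\mathcal Z$ admits a strategy $\sigma$ with
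$$z'\int I(\sigma,\theta')\,\rho(d\theta')>c_\theta(\sigma).\tag{19}$$
If $\rho$ is carried by $\Lambda(\theta)$, this follows from $z'>C(\theta)$. Otherwise $\rho$ gives positive mass to instances that differ from $\theta$ on $A$. Sitting on $A$ for two slots has zero cost and positive information against each of them, so (19) again holds.

Consider the convex cone generated by the continuous functions
$$z'\min\{I^M(\sigma,\cdot),M\}-c_\theta(\sigma)$$
on $\mathcal Z$. Suppose it contained no strictly positive function. The Hahn–Banach and Riesz theorems would then give a probability measure under which every generator has nonpositive integral. By monotone convergence, this contradicts (19).

Thus there are finitely many weights $\eta_h\ge0$, strategies $\sigma_h$ and levels $M_h$, indexed by $h\ge1$, such that $f=\sum_{h\ge1}\eta_h\min\{I^{M_h}(\sigma_h,\cdot),M_h\}$ satisfies
$$z'\min_{\mathcal Z}f>\sum_{h\ge1}\eta_hc_\theta(\sigma_h)\ge0.$$
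After rescaling and a small perturbation, the weights are rational, $\min_{\mathcal Z}f>1$, and $\sum_{h\ge1}\eta_hc_\theta(\sigma_h)<z'$.

*Step 4: The design.* Let $a$ be a common denominator of $\eta_0,\eta_1,\dots$. List each $\sigma_h$ exactly $a\eta_h$ times, and take $M=\max_hM_h$. Then
$$c_\theta(\mathfrak d)<za,\qquad\inf_{\theta'\in\mathcal N(A)}\mathrm{KL}(P^{\mathfrak d}_\theta,P^{\mathfrak d}_{\theta'})>a.$$
Let $\mathcal P$ be the closure of $\{P^{\mathfrak d}_{\theta'}:\theta'\in\mathcal N(A)\}$ in the finite-dimensional simplex. The infimum is unchanged on $\mathcal P$, because $\mathrm{KL}(P^{\mathfrak d}_\theta,\cdot)$ is continuous with values in $[0,\infty]$. Since $\mathcal P$ is compact, $Q\mapsto\min_{P\in\mathcal P}\mathrm{KL}(Q,P)$ is lower semicontinuous. This gives (10) for some $\delta>0$. ■

## APPENDIX E
## PROOF OF THEOREM 3

Constants, and the meaning of "large $j$", may depend on $\theta$, $K$ and $U$. They do not depend on the past of the process. Initialization contributes $O(1)$ to the regret. Steps 1–3 of epoch $j$ take $O(j^8)$ slots. At most $\bar\jmath=1+(\log n)^{1/4}$ epochs begin by time $n$.

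### 1) Mixing and estimation

Let $\lambda=\max_i|\lambda_i|<1$. Given the whole past at a stopping time, the joint state $u\ge1$ slots later has density
$$1+O(\lambda^u)\tag{20}$$
with respect to its stationary law. Also,
$$\sum_{u\le t}(S_i(u)-\pi_i)+\frac{\lambda_i}{1-\lambda_i}(S_i(t)-\pi_i)$$
is a martingale. Hence sitting on an optimal set between two bounded stopping times has conditional expected regret $O(1)$.

Call the output of $\mathrm{Estimate}(T)$ *accurate* if its distance $d$ from $\theta$ is at most $T^{-1/10}$. For large $T$,
$$\mathbb P(\text{not accurate}\mid\text{past})\le\exp(-T^{2/3}).\tag{21}$$
Indeed, in each slot each state has conditional probability bounded away from zero. So each state is visited at least a constant times $T$ times, except with probability $e^{-\Omega(T)}$. Successive transitions out of a state are i.i.d., and so are the observed qualities.

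Apply the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, with a union bound over sample sizes. An error above $T^{-1/10}/2$ then has probability $O(Te^{-\Omega(T^{4/5})})$. Rounding and the added counts contribute an error of $O(1/T)$. This proves (21).

For an accurate estimate in epoch $j$, the errors in (18) with $s=s_j$ are $o(1/s_j)$. For large $j$, such an estimate therefore has two properties:

- its optimal sets are optimal for $\theta$;
- it shows a gain if and only if $\theta\notin\Theta_0$.

Each strategy in Step 2 is preceded by $j$ slots of sitting, and at most $4j^3s_j$ strategies are run. By (20), for large $j$ the conditional law of the $N$ records is at most
$$(1+O(\lambda^j))^{4j^3s_j}\,(P^{\mathfrak d}_\theta)^{\otimes N}\le2\,(P^{\mathfrak d}_\theta)^{\otimes N}.\tag{22}$$
This holds whatever the pilot estimate was.

### 2) Wrong plans on $\Theta_0$

We use Csiszár's inequality [21]. If $\hat Q$ is the empirical law of $N$ independent samples from a law $P$ on a finite alphabet, and $\mathcal E$ is a closed convex set of laws, then
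$$\mathbb P(\hat Q\in\mathcal E)\le\exp\Big(-N\inf_{Q\in\mathcal E}\mathrm{KL}(Q,P)\Big).$$

Let $\theta\in\Theta_0$, and let $A'$ be a non-optimal set. Then $\theta\in\mathcal N(A')$. By (10) and (22), a large epoch $h$ certifies $A'$ with conditional probability at most $2e^{-4h^3}$. For large $j$, the probability that all epochs $\lceil\sqrt j\,\rceil,\dots,j$ certify $A'$ is therefore at most
$$2^j\exp\Big(-\sum_{h=\lceil\sqrt j\rceil}^j4h^3\Big)\le2^j\exp(-j^4-2j^3+3j^2).$$

Call a plan *wrong* unless it is to sit on an optimal set. By (21), the fallback produces a wrong plan with probability at most $\exp(-j^{14/3})$ for large $j$. Consequently,
$$\sum_jUn_j\,\mathbb P(\text{epoch }j\text{ has a wrong plan})<\infty.\tag{23}$$
It follows that $0\le\Phi_\theta(n)=O(\bar\jmath^{\,9})=O(\log^3n)$ for every $\theta\in\Theta_0$, regular or not.

### 3) The logarithmic constant

Let $\theta\in\Theta_0$ be regular with optimal set $A$, and fix $z>C(\theta)$. Suppose that $j$ is large and the pilot is accurate. Then $\hat A=A$, and $\hat\theta$ shows no gain. By (18), the design of Lemma 2 is $(\hat\theta,A,1/s_j)$-admissible, and its size is at most $s_j$. So the chosen design satisfies
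$$c_\theta(\mathfrak d)/a\le z+o(1).$$

We bound the conditional expected regret of any initial portion of Step 2. The schedule of this step is fixed when it begins. There are three contributions.

- All costs are nonnegative. By (20), the completed strategies and the sitting periods contribute at most $Nc_\theta(\mathfrak d)+O(s_j)$, since the deviations from stationarity form a geometric series.
- An unfinished strategy contributes at most $Us_j$.
- The records contain $O(j^3s_j^2)$ bits. They need $O(j^3s_j^2/\log j)=o(j^3)$ symbols, so the exchange contributes $o(j^3)$.

The total is at most $(z+o(1))4j^3$.

Next we show that the test succeeds. Its alphabet has at most $(4(s_j+1))^{Us_j}=j^{o(1)}$ elements, and $N\ge4j^3/s_j$. Apply Hoeffding's inequality to every subset of the alphabet and use (22):
$$\mathbb P\Big(\mathrm{TV}(\hat Q,P^{\mathfrak d}_\theta)>\frac1{2s_j}\Big)\le2\cdot2^{j^{o(1)}}e^{-N/(2s_j^2)}\le e^{-j^2}.$$
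Together with (18) and (21), this shows that a large epoch $j$ fails to certify $A$ with probability at most $2\exp(-j^{4/3})$. The fallback is thus used in epoch $j$ with probability at most $2j\exp(-j^{2/3})$.

Fallbacks and tests have polynomial length. So the fallbacks, and the tests that follow inaccurate pilots, contribute $O(1)$ in total. Wrong plans contribute $O(1)$ by (23). Each pilot contributes $O(j^2\log(j+1))$, and each correct plan contributes $O(1)$. Therefore
$$\Phi_\theta(n)\le O(1)+\sum_{j\le\bar\jmath}(z+o(1))4j^3=(z+o(1))\log n.\tag{24}$$

### 4) Instances with a gain

Let $g=g(\theta)>0$. By (21) and the Borel–Cantelli lemma, almost surely all estimates are eventually accurate. From then on the test is skipped. The plan repeats a strategy of horizon $H\le s_j$ whose true gain per slot is $g-o(1)$.

Let $y$ be the stationary expected reward of one repetition, and consider the total reward of the first $m$ repetitions. By (20), its Doob martingale starts at $my+O(H)$ and has increments $O(H)$. For $m\ge j^3$, Azuma's inequality shows that this total is below $my-mH/j$ with probability at most $e^{-\Omega(m/j^2)}$. These probabilities are summable over $j$ and $m\ge j^3$.

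So almost surely, for all large $j$ and all $t\le n_j$, the realized regret in the first $t$ slots of Step 4 is at most $-(g-o(1))t+O(j^3s_j)$. Steps 1–3 occupy $o(n)$ of the first $n$ slots. Hence
$$\limsup_n\frac1n\sum_{t\le n}(\mu^*-Y(t))\le-g\quad\text{almost surely}.\tag{25}$$
The averages are bounded, so Fatou's lemma gives $\limsup_n\Phi_\theta(n)/n\le-g$.

Parts 2 and 4 show that the policy is consistent. Let $z\downarrow C(\theta)$ in (24). Theorem 1 supplies both matching lower bounds. ■

## APPENDIX F
## PROOF OF THEOREM 4

We begin with three facts that hold for every $\theta$.

First, Hoeffding's inequality, applied to the first $j$ samples of each of the $3K$ coordinates, gives
$$\mathbb P\big(\hat\xi\text{ is formed and }\|\hat\xi-\xi(\theta)\|_\infty>e_j\mid\text{past}\big)\le\delta_j.\tag{26}$$
This bound does not depend on the mixing rates.

Second, for every set $A$ of $U$ channels,
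$$A\text{ is not optimal}\ \Longrightarrow\ g(\theta)\ge\gamma_A(\theta).\tag{27}$$
To see this, let $A'$ be optimal and put $D=A\setminus A'$. Then $1\le|D|\le K-U$. For $i\in A\setminus D$ and $i'\in D$, consider the strategy $\sigma(i,x,i')$ based on $A'$. By (13), its gain per slot is the expression maximized in (11). If $D=A$, then $\gamma_A\le0$ and (27) is trivial.

Third, call a lock on $A$ *plausible* if the coordinates of $\xi(\theta)$ on $A$ are within $3e_j$ of $\hat\xi$. Since $\gamma_A$ depends only on those coordinates, the locking rule implies
$$\text{the lock is plausible}\ \Longrightarrow\ \gamma_A(\theta)\ge1/j.\tag{28}$$
A check takes place after $t=vj^2$ slots of the lock, for $v=1,2,\dots$, and then $t^{-1/10}\le e_j$. By the proof of (21), all users' estimates at this check are within $e_j$ of the truth, except with probability $\exp(-t^{2/3})$ for large $t$. If the lock is not plausible, such estimates trigger an alarm. So a lock that is not plausible has conditional expected duration $O(j^2)$.

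*Proof of (b).* Let $\theta\in\Theta_0$. By (27) and (28), every plausible lock is on an optimal set. It contributes $O(1)$ to the expected regret, alarm included. Any other lock contributes $O(j^2)$. Locking therefore adds $o(j^3)$ to the bound for epoch $j$.

The other estimates of Appendix E were conditional on the past, so they remain valid. Steps that are never reached contribute nothing, and locks can only reduce the number of epochs begun by time $n$. Thus (23) and the bound $O(\log^3n)$ still hold on $\Theta_0$, and (24) still holds at regular instances. Together with (c), proved below, this gives consistency. Theorem 1 then gives equality in (b).

*Proof of (a).* Let $\theta\in\mathcal B$ have optimal set $A$. The conditions defining $\mathcal B$ are strict inequalities between continuous functions of $\xi$. So for large $j$, every instance whose vector $\xi$ is within $4e_j$ of $\xi(\theta)$ lies in $\mathcal B$, has optimal set $A$, and has $\gamma_A\ge1/j$.

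Given that epoch $j$ is reached, with probability $1-o(1)$ the pilot has enough samples and $\|\hat\xi-\xi(\theta)\|_\infty\le e_j$. The users then lock on $A$. The probability that an alarm ever follows is at most
$$\sum_{v\ge1}\exp\big(-(vj^2)^{2/3}\big)=o(1).$$
Hence epoch $j$ is reached with probability $O(2^{-j})$. Apart from a wrong plan, its conditional expected regret is $O(j^8)$. By (23),
$$\sup_n\Phi_\theta(n)\le O(1)+\sum_jO(2^{-j}j^8)<\infty.$$

*Proof of (c).* Let $g=g(\theta)>0$. Then $\theta\notin\mathcal B$, so a lock in epoch $j$ requires $\|\hat\xi-\xi(\theta)\|_\infty>3e_j$. By (26), this has probability at most $\delta_j$. Almost surely there are finitely many locks. If none is permanent, the proof of (25) applies unchanged.

A permanent lock is almost surely plausible. If it is on an optimal set, the realized regret per slot tends to $0$ by the ergodic theorem. If it occurs in epoch $j$ on a non-optimal set, then (27) and (28) give $g\ge1/j$. The regret per slot is then at most $U\le Kjg$. By Fatou's lemma and (12),
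$$\limsup_n\frac{\Phi_\theta(n)}n\le-g+\sum_{j\ge j_\varepsilon}\delta_j(1+Kj)\,g\le-(1-\varepsilon)g.\qquad■$$
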